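\documentclass{article}
\usepackage{geometry,times,amsmath,amssymb,natbib,enumitem}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ID}{\mathcal{I}}
\newcommand{\bx}{\bar{x}}
\newcommand{\ep}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\nup}{n^{\uparrow}}
\newcommand{\prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\medskip}

\title{Interval Dominance Multipliers and the Sample Complexity of\\ Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interval dominance condition $\ID$ gives a Markov decision process (MDP) a monotone optimal policy provided that certain multipliers exist. We ask how much must be known about these multipliers in order to learn the policy. We consider finite MDPs that satisfy $\ID$, with increasing rewards in $[0,1]$ and stochastically monotone transitions. The learner has a simulator and must be $\ep$-optimal from every initial state. To each family of candidate multipliers we attach a number $D$, defined by covering linear programs, that lies between $1$ and the number of states $X$. With $A$ actions, $AD/\ep^2$ simulator calls suffice to find a monotone $\ep$-optimal policy, and order $\max\{A,D\}/\ep^2$ calls are necessary for small $\ep$. Here and below, upper bounds omit logarithms and a polynomial in the horizon. We have $D=1$ for supermodular MDPs and for known multipliers. If the multipliers are only known to be at least $1/\kappa$, the complexity is $A\ep^{-2}\min\{X,\kappa^2,1/\ep\}$. So in the worst case, $\ID$ with unrestricted multipliers does not improve the rate of learning. Finally, we exhibit a family for which an $\ep$-optimal policy costs $A/\ep^2$ calls but a monotone one costs at least order $\ep^{-2}\min\{X,1/\ep\}$, although a monotone optimal policy exists.
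\end{abstract}

\section{Introduction}

Learning to control a Markov decision process (MDP) from simulated transitions is costly when there are many states. With $X$ states, $A$ actions and discount factor $\rho$, the minimax number of samples needed for an $\ep$-optimal policy is $XA(1-\rho)^{-3}\ep^{-2}$ up to logarithms \citep{AMK13,SWW18}. One reason for proving that an optimal policy is increasing\footnote{Increasing and decreasing are meant weakly. Intervals $[l,u]$ of states or actions consist of integers.} in the state is the hope of reducing this cost, since such a policy is described by $A-1$ thresholds.

The classical route to a monotone policy is supermodularity of the $Q$ function \citep{Put94}. \citet{Kri23} replaced it by a condition of \citet{QS09} that implies interval dominance. This condition, called $\ID$, reads
\begin{equation}\label{eq:id}
Q(\bx,a+1)-Q(\bx,a)\;\geq\;\alpha_{x,\bx,a}\,\big[Q(x,a+1)-Q(x,a)\big],\qquad \bx>x,
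\end{equation}
with \emph{multipliers} $\alpha_{x,\bx,a}>0$ that increase in $a$. Supermodularity is the case $\alpha\equiv1$. That paper proposes exploiting $\ID$ in reinforcement learning, in particular by steering the search towards monotone policies.

For the existence of a monotone optimal policy, the values of the multipliers are irrelevant, because \eqref{eq:id} is only used to carry a sign from one state to another. A learner is in a different position. It often finds two actions nearly tied and cannot determine the sign. What a near tie at one state says about other states depends on the size of the multipliers. This raises the question studied here: \emph{how much must be known about the multipliers for $\ID$ to reduce the cost of learning?}

\medskip
\noindent{\bf Main Results}.
We work under the assumptions of \citet[Theorem 1]{Kri23}, with rewards in $[0,1]$. The learner has a simulator and knows a family $\cW$ of candidate multipliers. It must be $\ep$-optimal from every initial state. In this summary, upper bounds omit logarithmic factors and a polynomial in the horizon.

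Theorems~\ref{thm:upper} and~\ref{thm:lower} answer the question in terms of a \emph{design number} $D=D(\cW)\in[1,X]$. A monotone $\ep$-optimal policy can be learned from $AD/\ep^2$ samples, and order $\max\{A,D\}/\ep^2$ samples are necessary when $\ep$ is small. For a fixed number of actions, the bounds match for every family $\cW$. Three examples follow.
\begin{enumerate}
\item If the multipliers are known, or all at least $1$, or all at most $1$, then $D=1$. In particular, supermodular MDPs can be learned from $A/\ep^2$ samples, the rate for a single state. By contrast, uncertainty between just two multiplier sequences can make $D$ proportional to $X$.
\item If the multipliers are only known to be at least $1/\kappa$, the complexity is $A\ep^{-2}\min\{X,\kappa^2,1/\ep\}$ for all $\ep\leq1/32$. For $\kappa=\infty$ this rate is attainable without assuming $\ID$.
\item Insisting on a monotone policy can be expensive. For one simple family, $A/\ep^2$ samples give an $\ep$-optimal policy, while a monotone one requires order $\ep^{-2}\min\{X,1/\ep\}$ samples (Theorem~\ref{thm:valley}).
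\end{enumerate}

Learning algorithms that enforce supermodularity or monotonicity of their iterates were given by \citet{DK07} and \citet{JP15}, with asymptotic guarantees. \citet{MRK17} penalize non-monotone policies when the model is known. \citet{Pok26} reconstructs decision boundaries from queries to the optimal policy itself. The closest finite sample results that we know approximate monotone value functions by step functions \citep{HKL14,Hal20}. In our setting that method needs only logarithmic dependence on $X$, but it estimates about $1/\ep$ steps and so costs $\ep^{-3}$. To reach $\ep^{-2}$ we use Monte Carlo rollouts, as do \citet{BKNS03} and, for low rank MDPs, \citet{SCY23}. Two difficulties arise. Near ties must be transported by unknown multipliers. Also, the value of a nearly optimal policy need not be increasing, so its $Q$ function need not satisfy $\ID$. Lemmas~\ref{lem:test}--\ref{lem:repair} deal with these. To our knowledge, the $A/\ep^2$ rate is new even under supermodularity.

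\section{Background. Interval Dominance and the Learning Problem}\label{sec:background}

The states are $\cX=\{1,\dots,X\}$ and the actions are $\cA=\{1,\dots,A\}$, with $X,A\geq2$. Action $a$ in state $x$ earns a random reward in $[0,1]$ with mean $r(x,a)$, and leads to state $j$ with probability $P_{xj}(a)$. A finite horizon MDP has $N$ stages, discount factor $\rho=1$, and a known terminal reward $\tau:\cX\to[0,1]$. Its parameters, including the weights below, may vary with the stage $k$; we omit this from the notation. A discounted MDP is stationary, with $\rho<1$, and we write $H=1/(1-\rho)$. The word \emph{horizon} refers to $N$ or $H$.

We assume the following throughout.
\begin{enumerate}[label=(A\arabic*)]
\item\label{a:rew} $r(x,a)$ and $\tau(x)$ are increasing in $x$.
\item\label{a:tp} The tail sums $T_i(x,a)=\sum_{j\geq i}P_{xj}(a)$ are increasing in $x$ for all $i,a$.
\item\label{a:id} There are \emph{weights} $w_a:\cX\to(0,\infty)$, $a=1,\dots,A-1$, such that $w_a(\bx)/w_a(x)$ is increasing in $a$ whenever $\bx>x$, and
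$$\frac{\phi(x,a+1)-\phi(x,a)}{w_a(x)}\ \text{ is increasing in $x$, for each }\phi\in\{r,T_2,\dots,T_X\}.$$
\end{enumerate}

\noindent{\em Remark.} Assumption \ref{a:id} says that the rewards and tail sums satisfy $\ID$ with the common multipliers
\begin{equation}\label{eq:mult}
\alpha_{x,\bx,a}=w_a(\bx)/w_a(x).
\end{equation}
It is equivalent to (A6)--(A8) of \citet{Kri23}.\footnote{Numbering refers to the arXiv version of that paper.} Indeed, given any common multipliers, put $w_a(x)=\prod_{y<x}\alpha_{y,y+1,a}$ and chain the inequalities for adjacent states.

The next statement is the main step in the proof of \citet[Theorem 1]{Kri23}. It follows from the identity $\sum_jP_{xj}(a)V(j)=V(1)+\sum_{i\geq2}T_i(x,a)\,[V(i)-V(i-1)]$.

\begin{proposition}[\citealp{Kri23}]\label{prop:kri}
Assume \ref{a:rew}--\ref{a:id} and let $V:\cX\to\mathbb{R}$ be increasing. Then $Q(x,a)=r(x,a)+\rho\sum_jP_{xj}(a)V(j)$ is increasing in $x$ and satisfies \eqref{eq:id} with the multipliers \eqref{eq:mult}.
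\end{proposition}

\subsubsection*{Learning with a Simulator}

A simulator call specifies a stage, a state and an action, and returns a fresh sample of the reward and next state. A \emph{learner with budget $n$} is a randomized adaptive algorithm that makes at most $n$ calls on any MDP. It returns a deterministic policy $\mu_0,\dots,\mu_{N-1}$, or a stationary policy $\mu_0$ in the discounted case. The policy is \emph{$\ep$-optimal} if its expected reward is within $\ep$ of the optimum from every initial state.

The learner knows nonempty families $\cW_a$ of positive functions on $\cX$ such that \ref{a:id} holds with some $w_a\in\cW_a$. When all these families equal $\cW$, let $n(\cW,\ep)$ be the least budget of a learner that is $\ep$-optimal with probability at least $3/4$ on every such MDP. Let $\nup(\cW,\ep)\geq n(\cW,\ep)$ be the least budget when the returned policy must always be increasing in the state. For failure probability $p$, the notation $\tO$ hides a polynomial in the logarithms of $X$, $A$, $1/\ep$, $1/p$ and the horizon. Hidden factors never depend on $\cW$.

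\section{Sample Complexity in terms of the Multipliers}\label{sec:main}

Suppose two actions look tied on an interval of states, and the learner intends to use the lower action below a threshold $t$. If the higher action is in fact better at some $x<t$, then by $\ID$ its advantage at each $y\geq x$ is at least $w(y)/w(x)$ times its advantage at $x$. The samples must be placed so as to detect this for every candidate $w$. The states $x\geq t$ impose a symmetric requirement.

Accordingly, a \emph{design} for $\cW$ on an interval $I=[l,u]\subseteq\cX$ is a pair $(t,\xi)$, with $t\in[l,u+1]$ and $\xi:I\to[0,\infty)$, such that for all $w\in\cW$,
\begin{equation}\label{eq:design}
\sum_{y=x}^{u}\xi(y)\,w(y)^2\geq w(x)^2\quad(l\leq x<t),\qquad
\sum_{y=l}^{x}\xi(y)\,w(y)^2\geq w(x)^2\quad(t\leq x\leq u).
\end{equation}
Its \emph{mass} is $\sum_y\xi(y)$. The \emph{design number} of $\cW$ is
$$D(\cW)=\max_{I}\ \min\{\text{mass of a design for $\cW$ on $I$}\}.$$
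A one-point interval shows that $D(\cW)\geq1$, and $\xi\equiv1$ shows that $D(\cW)\leq X$.

\medskip
\noindent{\em Remark.} For fixed $I$ and $t$ the minimization is a covering linear program. It is a one-sided relative of the $G$-optimal design problem of \citet{KW60}. We take the designs as given to the learner; in our examples they are explicit.

\medskip
\noindent{\bf Main Result}. The upper bound is stated for a partition of the states, for use in Sec.~\ref{sec:valley}. The main case is $K=1$ and $D=\max_aD(\cW_a)$, where the returned policy is increasing.

\begin{theorem}\label{thm:upper}
Assume \ref{a:rew}--\ref{a:id} with $w_a\in\cW_a$. Let $\cX$ be partitioned into $K$ intervals. Suppose each subinterval of each part has, for each $a$, a design for $\cW_a$ of mass at most $D$. For $\ep,p\in(0,1)$, there is a learner whose policy is increasing on each part and is $\ep$-optimal with probability at least $1-p$. Its budget is
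\begin{enumerate}[label=(\roman*)]
\item $O\big(KAD\,N^6\,\ep^{-2}\log^9(XAN/p)\big)$ for a finite horizon MDP;
\item $\tO\big(KAD\,H^8\,\ep^{-2}\big)$ for a discounted MDP.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
For every family $\cW$ there is $\ep_0(\cW)>0$ such that, for every finite horizon or discount factor,
$$\nup(\cW,\ep)\geq\frac{\max\{D(\cW),A\}}{400\,\ep^2},\qquad 0<\ep\leq\ep_0(\cW).$$
\end{theorem}

\noindent{\em Remark.} For $K=1$, Theorem~\ref{thm:upper}(ii) improves on the minimax rate for general MDPs once $X$ exceeds $DH^5$ times a logarithmic factor. We do not claim that the exponents of the horizon or of the logarithm are optimal.

\medskip
\begin{proof} (Theorem~\ref{thm:upper})
We may assume $D\leq X$. In the discounted case take $\tau=0$ and a number of stages $N$ to be chosen below. Fix a tolerance $\eta\in(0,1)$, and let $\Lambda=C\log(XAN/p)$ for a large absolute constant $C$. Put $R_N=1$, $R_k=1+\rho R_{k+1}$ and $R=R_0$. Thus $R=N+1$ in case (i) and $R\leq H$ in case (ii).

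{\em The recursion.} Working backwards from $V_N=\tau$, we construct policies $\mu_k$ and increasing functions $V_k:\cX\to[0,R_k]$. Define
$$Q_k(x,a)=r(x,a)+\rho\sum_jP_{xj}(a)V_{k+1}(j),\qquad F_k(x)=Q_k(x,\mu_k(x)).$$
The learner will know the values of $V_k$ only on a set $S_k$, with $S_N=\cX$. Outside $S_k$ we will have $V_k=F_k$.

This is enough to sample $Q_k(x,a)$ without bias. Take action $a$ in state $x$ at stage $k$, and follow $\mu_{k+1},\mu_{k+2},\dots$ until the first $j>k$ with $x_j\in S_j$. Return the discounted sum of the rewards from stages $k,\dots,j-1$, plus $\rho^{j-k}V_j(x_j)$. This \emph{rollout} uses at most $N$ calls, lies in $[0,R]$, and has mean $Q_k(x,a)$ by backward induction. An \emph{estimate of accuracy $s$}, for $s\leq R$, is an average of $\lceil R^2\Lambda/s^2\rceil$ fresh rollouts. By Hoeffding's inequality its error exceeds $s$ with conditional probability at most $e^{-\Lambda}$. Call this event a failure, and likewise the exceptional event of Lemma~\ref{lem:test}. Assume for now that no failure occurs.

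{\em Choice of $\mu_k$.} Since $V_{k+1}$ is increasing, Proposition~\ref{prop:kri} applies to $Q_k$. Halve $\cA$ repeatedly to get a binary tree of intervals of depth $h=\lceil\log_2A\rceil$, and put $\delta=\eta/h$. For a node $B=[a,b]$ with children $[a,m]$ and $[m+1,b]$, let
\begin{equation}\label{eq:G}
G(x)=\max_{m<c\leq b}Q_k(x,c)-\max_{a\leq c\leq m}Q_k(x,c).
\end{equation}
By Lemma~\ref{lem:block}, $G/w_m$ is increasing. Call $t\in[l,u+1]$ \emph{valid} on $[l,u]$ if
$$G(x)\leq\delta\quad(l\leq x<t),\qquad G(x)\geq-\delta\quad(t\leq x\leq u).$$
Lemma~\ref{lem:search} supplies a valid threshold for every internal node and every part of $\cX$. To define $\mu_k(x)$, descend the tree using the thresholds of the part containing $x$. Move to the lower child when $x<t$ and to the upper child otherwise. Then $\mu_k$ is increasing on each part, whatever the thresholds are. Each move reduces the best available value of $Q_k(x,\cdot)$ by at most $\delta$, so
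\begin{equation}\label{eq:greedy}
\max_aQ_k(x,a)-\eta\leq F_k(x)\leq\max_aQ_k(x,a).
\end{equation}
The sizes of the internal nodes sum to at most $Ah$. So this step uses $O(KADR^2\Lambda^9/\eta^2)$ rollouts.

{\em Choice of $V_k$.} Since $\max_aQ_k(\cdot,a)$ is increasing, \eqref{eq:greedy} gives $F_k(x)\leq F_k(\bx)+\eta$ for $x\leq\bx$. Moreover $F_k(x-1)\leq F_k(x)$ unless $\mu_k(x-1)\neq\mu_k(x)$, which happens for fewer than $KA$ states. Lemma~\ref{lem:repair} therefore gives $S_k$ and an increasing $V_k$ of the required form, with $\|V_k-F_k\|_\infty\leq4\eta$. It uses $O(KAR^2\Lambda^2/\eta^2)$ rollouts. This completes stage $k$.

The bounds on the number of rollouts hold whether or not failures occur. Hence the budget is
\begin{equation}\label{eq:budget}
O\big(KAD\,N^2R^2\Lambda^9/\eta^2\big).
\end{equation}
The number of estimates and tests is bounded by a fixed polynomial in $XAN$. Given no earlier failure, each fails with probability at most $e^{-\Lambda}$. So for large $C$ the probability of any failure is at most $p$.

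{\em The error.} The function $V_k$ is within $5\eta$ of the Bellman update of $V_{k+1}$, and within $4\eta$ of its update under $\mu_k$. Both updates are $\rho$-Lipschitz in the supremum norm. In case (i), $V_0$ is thus within $5N\eta$ of the optimal value and within $4N\eta$ of the value of $(\mu_k)$. Take $\eta=\ep/(9N)$ in \eqref{eq:budget}.

In case (ii), take $\eta=\ep/(13H^2)$ and $N=1+\lceil H\log(1/\eta)\rceil$, so that $\rho^{N-1}\leq\eta$. The optimal functions $V^*,Q^*$ satisfy
$$\|Q_0-Q^*\|_\infty\leq\|V_1-V^*\|_\infty\leq5\eta H+\rho^{N-1}H\leq6\eta H.$$
By \eqref{eq:greedy}, $Q^*(x,\mu_0(x))\geq V^*(x)-13\eta H$ for all $x$. So the stationary policy $\mu_0$ loses at most $13\eta H^2=\ep$.
\end{proof}

We now prove the four lemmas used above. The first extends $\ID$ from adjacent actions to adjacent blocks of actions, with no loss in the multiplier. It is a quantitative form of the fact that $\ID$ implies interval dominance \citep{QS09}.

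\begin{lemma}\label{lem:block}
If $Q_k$ satisfies \eqref{eq:id} with the multipliers \eqref{eq:mult} and $G$ is given by \eqref{eq:G}, then $G/w_m$ is increasing.
\end{lemma}

\begin{proof}
Fix $x<\bx$ and write $\alpha_c=\alpha_{x,\bx,c}$. Define the following functions of the state:
$$\Delta_c=Q_k(\cdot,c+1)-Q_k(\cdot,c),\quad U_c=\max_{c\leq i\leq b}Q_k(\cdot,i)-Q_k(\cdot,c),\quad L_c=\max_{a\leq i\leq c}Q_k(\cdot,i)-Q_k(\cdot,c).$$
Then $U_b=L_a=0$, $U_c=(U_{c+1}+\Delta_c)^+$ and $L_{c+1}=(L_c-\Delta_c)^+$. We claim that
$$U_{c+1}(\bx)\geq\alpha_cU_{c+1}(x),\qquad L_c(\bx)\leq\alpha_cL_c(x),\qquad a\leq c<b.$$
The first inequality holds for $c=b-1$. If it holds for some $c>a$, then \eqref{eq:id} gives $U_c(\bx)\geq\alpha_cU_c(x)\geq\alpha_{c-1}U_c(x)$. The second holds for $c=a$. If it holds for some $c<b-1$, then $L_{c+1}(\bx)\leq\alpha_cL_{c+1}(x)\leq\alpha_{c+1}L_{c+1}(x)$. This proves the claim. Since $G=U_{m+1}+\Delta_m-L_m$, we get $G(\bx)\geq\alpha_mG(x)$.
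\end{proof}

The second lemma turns a design into a test. The evidence against a threshold may be weak at many states or strong at a few, so we search over dyadic scales, a device that goes back to \citet{Lev87}.

\begin{lemma}\label{lem:test}
Let $G$ belong to the node $B$, with $G/w$ increasing for some $w\in\cW_m$. Let $(t,\xi)$ be a design for $\cW_m$ on $I$ of mass at most $D$. There is a test that uses $O(|B|DR^2\Lambda^4/\delta^2)$ rollouts and either accepts $t$ or reports a state $y\in I$ and a sign. Suppose its estimates are accurate. Then a reported sign is the strict sign of $G(y)$, and, outside an event of probability at most $e^{-\Lambda}$, an accepted $t$ is valid on $I$.
\end{lemma}

\begin{proof}
Let $q=\lceil\log_2\sqrt{2DX}\rceil=O(\Lambda)$ and $s_i=2^i\delta/\sqrt{2D}$ for $0\leq i\leq q$, so that $s_q\geq\delta\sqrt X$. Skip all scales with $s_i>R$. At a scale $i<q$, draw $\lceil q4^{i+1}\Lambda\rceil$ independent states with probabilities proportional to $\xi$. At scale $q$, select all of $I$. Estimate $G$ to accuracy $s_i/3$ at each distinct state selected at scale $i$, using $|B|$ estimates of $Q_k$ of accuracy $s_i/6$. If some estimate of $G$ exceeds $s_i/3$ in absolute value, report its state and sign. Otherwise accept $t$.

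One estimate of $G$ at scale $i$ costs $O(|B|R^2\Lambda/s_i^2)$ rollouts. So each scale costs $O(q|B|DR^2\Lambda^2/\delta^2)$, which gives the stated total. Reported signs are correct. Also, a report is made whenever a state of $E_i=\{y\in I:|G(y)|\geq s_i\}$ is selected at scale $i$. Since $|G|\leq R$, no scale with $E_i\neq\emptyset$ is skipped.

Suppose $t$ is not valid. If $G(x)>\delta$ for some $x<t$ in $I$, then $G(y)\geq G(x)w(y)/w(x)$ for $y\geq x$. If $G(x)<-\delta$ for some $x\geq t$ in $I$, then $G(y)\leq G(x)w(y)/w(x)$ for $y\leq x$. In either case \eqref{eq:design} gives $\sum_y\xi(y)G(y)^2>\delta^2$. If $E_q\neq\emptyset$, a report is made. Otherwise
$$\delta^2<\sum_y\xi(y)G(y)^2\leq Ds_0^2+\sum_{i<q}4s_i^2\,\xi(E_i)=\frac{\delta^2}{2}+\frac{\delta^2}{2D}\sum_{i<q}4^{i+1}\xi(E_i).$$
Hence $\xi(E_i)>D/(q4^{i+1})$ for some $i<q$. Each draw at that scale lands in $E_i$ with probability at least $1/(q4^{i+1})$. All of them miss with probability at most $e^{-\Lambda}$.
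\end{proof}

A reported state may lie near an end of $I$, so repeating the test on the remaining states can be slow. Unlike in ordinary noisy binary search \citep{KK07}, we bisect on both endpoints.

\begin{lemma}\label{lem:search}
Absent failures, $O(\Lambda^2)$ tests from Lemma~\ref{lem:test} find a valid threshold on a given part of $\cX$.
\end{lemma}

\begin{proof}
Relabel the part as $[1,Y]$. Since $G/w_m$ is increasing, $G(y)>0$ implies $G>0$ on $[y,Y]$, and $G(y)<0$ implies $G<0$ on $[1,y]$. On an empty interval the only possible threshold is valid.

Fix $u$. We first show how to find a valid threshold on $[1,u]$ or else learn that $G(u)>0$. Maintain $l_0<l_1$ such that $G<0$ on $[1,l_0]$ and a valid threshold on $[l_1,u]$ is known. Start from $l_0=0$, $l_1=u+1$. While $l_1>l_0+1$, test $[l,u]$ with $l=\lfloor(l_0+l_1)/2\rfloor$. If the test accepts, set $l_1=l$. If it reports a negative sign, set $l_0=l$. If it reports a positive sign, then $G(u)>0$ and we stop. Once $l_1=l_0+1$, the known threshold is valid on $[1,u]$.

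Now maintain $u_0<u_1$ such that a valid threshold on $[1,u_0]$ is known and $G>0$ on $[u_1,Y]$. Start from $u_0=0$, $u_1=Y+1$. Applying the previous procedure to the midpoint $u$ lets us set either $u_0=u$ or $u_1=u$. Once $u_1=u_0+1$, the known threshold is valid on $[1,Y]$. At most $\lceil\log_2(X+1)\rceil^2$ tests are used.
\end{proof}

The last lemma restores exact monotonicity of the value, so that $\ID$ holds exactly at the preceding stage and errors accumulate only additively. It starts from a step function approximation like that of \citet{HKL14}, but computes only the few steps near the switching points of the policy.

\begin{lemma}\label{lem:repair}
Let $F:\cX\to[0,R_k]$ satisfy $F(x)\leq F(\bx)+\eta$ for $x\leq\bx$. Let $Z$ be a known set such that $F(x-1)\leq F(x)$ for all $x\geq2$ outside $Z$. From $O(|Z|\Lambda)$ estimates of $F$ of accuracy $\eta$, one can compute a set $S$ and values $V(x)\in[0,R_k]$ for $x\in S$ with the following property. Extended by $V=F$ outside $S$, the function $V$ is increasing and $\|V-F\|_\infty\leq4\eta$.
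\end{lemma}

\begin{proof}
Estimate each state at most once and call the result $\hat F$. For the analysis, put $\hat F=F$ at states that are never estimated, $\hat F(0)=-\infty$ and $\hat F(X+1)=\infty$. For each integer $j$, bisection started from $0$ and $X+1$ gives $t_j$ with
$$\hat F(t_j-1)<4j\eta\leq\hat F(t_j).$$
The bisections for $j<j'$ either coincide or first separate at a state $y$ with $t_j\leq y<t_{j'}$. So $t_j$ increases from $1$ to $X+1$, and the cells $C_j=[t_j,t_{j+1}-1]$ partition $\cX$. Put $\theta_j=(4j+2)\eta$. For $x\in C_j$ we have $\hat F(t_j)-2\eta\leq F(x)\leq\hat F(t_{j+1}-1)+2\eta$, and therefore
\begin{equation}\label{eq:cell}
\theta_{j-1}\leq F(x)<\theta_{j+1},\qquad x\in C_j.
\end{equation}

For each $z\in Z$, estimate $F(z)$ and compute the cells $C_j$ with $|\theta_j-\hat F(z)|\leq5\eta$. There are at most three of them, and by \eqref{eq:cell} one contains $z$. Let $S$ be the union of the computed cells, and set $V=\theta_j$ on each computed $C_j$. Then $\|V-F\|_\infty\leq4\eta$, and $\theta_{j-1}\leq V\leq\theta_{j+1}$ on every cell $C_j$.

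Let $x-1\in C_i$ and $x\in C_j$, so that $i\leq j$. If neither state is in $S$, then $x\notin Z$ and $V(x-1)\leq V(x)$. If one is in $S$ and $i=j$, the two values are equal. If $i<j$ and $x\in S$, then $V(x-1)\leq\theta_{i+1}\leq\theta_j=V(x)$. If $i<j$ and $x-1\in S$, then $V(x-1)=\theta_i\leq\theta_{j-1}\leq V(x)$. So $V$ is increasing. Finally, truncate $V$ to $[0,R_k]$. This changes nothing outside $S$ and preserves both conclusions.
\end{proof}

For the lower bounds we use \emph{static} MDPs: every $P(a)$ is the identity, $\tau=0$, and the rewards are Bernoulli with time-independent means in $[1/4,3/4]$. Then \ref{a:tp} holds, and \ref{a:id} constrains only $r$. We run a learner with budget $n$ on a reference static MDP with means $r^0$. Let $\prob_0$ be the resulting law, $\nu(x,a)$ the expected number of calls at $(x,a)$, and $\nu(x)=\sum_a\nu(x,a)$. Thus $\sum_x\nu(x)\leq n$. The next lemma is the standard change of measure argument; see \citet{KCG16}.

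\begin{lemma}\label{lem:kl}
Suppose the learner is $\ep$-optimal with probability at least $3/4$ on the static MDP with means $r^0+d$. Suppose that, for these means, every action outside a set $\cA'$ is at least $2\ep$ worse than the best action at state $x$. If $\prob_0(\mu_0(x)\in\cA')\leq1/2$, then
$$\sum_{y,a}\nu(y,a)\,d(y,a)^2\geq\frac{3}{128}.$$
\end{lemma}

\begin{proof}
An $\ep$-optimal policy has $\mu_0(x)\in\cA'$. So the probabilities of this event under the two MDPs differ by at least $1/4$. By Pinsker's inequality, the relative entropy of $\prob_0$ with respect to the other law is at least $1/8$. The relative entropy between Bernoulli laws with means $s,s'$ is at most $(s-s')^2/(s'(1-s'))$. By the chain rule, the total is at most $\frac{16}{3}\sum\nu\,d^2$.
\end{proof}

\begin{proof} (Theorem~\ref{thm:lower})
Let $I=[l,u]$ attain $D=D(\cW)$. The pairs $(t,\xi)$ of mass at most $D/2$ form a compact set. Each of them violates \eqref{eq:design} for some $w\in\cW$, and violation is an open condition. So there is a finite $\cW'\subseteq\cW$ with no design on $I$ of mass at most $D/2$. Let $\Gamma\geq1$ bound all ratios $w(x)/w(y)$ with $w\in\cW'$. Put $\sigma=\Gamma^{-X}/(16X)$ and $\ep_0=\sigma/(2\Gamma)$.

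Define $g^0=0$ on $I$, $g^0(y)=\sigma\Gamma^{y-u}$ for $y>u$, and $g^0(y)=-\sigma\Gamma^{l-y}$ for $y<l$. For $x\in I$ and $w\in\cW'$ let
\begin{equation}\label{eq:alt}
d^+_{x,w}(y)=2\ep\,\frac{w(y)}{w(x)}\,1\{x\leq y\leq u\},\qquad
d^-_{x,w}(y)=-2\ep\,\frac{w(y)}{w(x)}\,1\{l\leq y\leq x\}.
\end{equation}
Consider static MDPs with means
$$r(y,a)=\frac38+\frac{y}{8X}+g(y)\,1\{a\geq2\}.$$
The reference has $g=g^0$, and the alternatives have $g=g^0+d^\pm_{x,w}$.

We check the assumptions for the alternatives. Since $|d^\pm_{x,w}|\leq\sigma$, we have $|g|\leq1/(16X)$. So the means are increasing in $y$ and lie in $[1/4,3/4]$. The ratio $g/w$ is increasing on $I$ by \eqref{eq:alt}. It is increasing on all of $\cX$, because $g(y+1)\geq\Gamma|g(y)|$ for $y\geq u$ and $g(y-1)\leq-\Gamma|g(y)|$ for $y\leq l$. Thus \ref{a:id} holds with $w_a=w$ for all $a$.

The learner returns increasing policies, so $\prob_0(\mu_0(x)\geq2)$ is increasing in $x$. Let $t$ be the first state of $I$ where it exceeds $1/2$, or $u+1$ if there is none. For $x<t$, apply Lemma~\ref{lem:kl} to $d^+_{x,w}$ with $\cA'=[2,A]$. For $x\geq t$, apply it to $d^-_{x,w}$ with $\cA'=\{1\}$. The resulting inequalities show that $t$ and $\xi(y)=\frac{512}{3}\ep^2\nu(y)$ form a design for $\cW'$ on $I$. Its mass exceeds $D/2$, so $n\geq3D/(1024\,\ep^2)$.

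For the dependence on $A$, use the reference $r^0(y,a)=3/8+y/(8X)$. Pick $w\in\cW$ and a state $x$ maximizing $w$. The alternatives $d(y,a)=2\ep\,1\{a=b\}\,w(y)/w(x)$, $b\in\cA$, satisfy \ref{a:rew}--\ref{a:id} with $w_a=w$. At least $A-1$ actions $b$ have $\prob_0(\mu_0(x)=b)\leq1/2$. For each of them, Lemma~\ref{lem:kl} gives $4\ep^2\sum_y\nu(y,b)\geq3/128$. Summing over $b$ gives $n\geq3A/(1024\,\ep^2)$.
\end{proof}

\subsection{Example 1. Known Multipliers and One-sided Multipliers}

\begin{corollary}\label{cor:one}
Assume \ref{a:rew}--\ref{a:id}. Suppose that for each $a$ the learner knows one of the following: the multipliers $\alpha_{x,\bx,a}$ themselves, that they are all at least $1$, or that they are all at most $1$. Then Theorem~\ref{thm:upper} holds with $K=D=1$. In particular, $\tO(AN^6/\ep^2)$ calls give an increasing $\ep$-optimal policy for a finite horizon MDP.
\end{corollary}

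\begin{proof}
We give a design of mass $1$ on $[l,u]$. For a known $w$, put the mass at a maximizer $z$ of $w$ on $[l,u]$ and take $t=z$. For increasing weights, put it at $u$ and take $t=u+1$. For decreasing weights, put it at $l$ and take $t=l$.
\end{proof}

Corollary~\ref{cor:one} covers all MDPs that satisfy the classical supermodularity assumptions. It also covers the perturbed bi-diagonal MDPs of \citet[Sec.~3.3]{Kri23}, after scaling the rewards to $[0,1]$. Their multipliers are at least $1$ and diverge as the perturbation vanishes, yet the bound is uniform in the perturbation.

The next result shows that $D$ does not measure the size of $\cW$. A single missing bit of information can bring back linear dependence on the number of states.

\begin{corollary}\label{cor:two}
Let $\lambda>1$ and let $\cW$ consist of the two weights $\lambda^x$ and $\lambda^{-x}$. Then $D(\cW)\geq X(\lambda^2-1)/(\lambda^2+1)$.
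\end{corollary}

\begin{proof}
Take a design on $\cX$. Use \eqref{eq:design} with the decreasing weight for $x<t$, and with the increasing weight for $x\geq t$. This gives $\sum_y\xi(y)\lambda^{-2|x-y|}\geq1$ for every $x$. Now sum over $x$ and use $\sum_x\lambda^{-2|x-y|}\leq(\lambda^2+1)/(\lambda^2-1)$.
\end{proof}

\subsection{Example 2. Multipliers with a Known Lower Bound}

For $1\leq\kappa\leq\infty$, let $\cW^\kappa$ be the family of all positive $w$ with $w(\bx)/w(x)\geq1/\kappa$ for all $\bx>x$. The case $\kappa=\infty$ is $\ID$ with no information about the multipliers. For these families we obtain the joint dependence on $A$, $X$, $\kappa$ and $\ep$.

\begin{corollary}\label{cor:kappa}
Let $\ep\leq1/32$ and $\Phi=A\,\ep^{-2}\min\{X,\kappa^2,1/\ep\}$. There is an absolute constant $c>0$ such that, for both finite horizon and discounted MDPs,
$$c\,\Phi\;\leq\;n(\cW^\kappa,\ep)\;\leq\;\nup(\cW^\kappa,\ep)\;\leq\;\tO(\Phi)\cdot\mathrm{poly}(\text{horizon}).$$
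\end{corollary}

\begin{proof}
For finite $\kappa$, mass $\kappa^2$ at $u$ with $t=u+1$ is a design on $[l,u]$. So $D(\cW^\kappa)\leq\min\{X,\kappa^2\}$, and Theorem~\ref{thm:upper} gives two of the three upper bounds.

For the third, we find the thresholds in the proof of Theorem~\ref{thm:upper} by tabulation. For each action $a$, apply the cell construction of Lemma~\ref{lem:repair} to the increasing function $Q_k(\cdot,a)$, with $\delta/16$ in place of $\eta$. By \eqref{eq:cell}, $O(R/\delta)$ bisections determine all nonempty cells and give $Q_k(\cdot,a)$ everywhere to within $\delta/4$. Thus each $G$ is known everywhere to within $\delta/2$. Let $t$ be the first state where its approximation exceeds $\delta/2$, or $X+1$ if there is none. Then $G\leq\delta$ below $t$, and $G>0$ from $t$ on by Lemma~\ref{lem:block}. So $t$ is valid. This costs $O(AR^3\Lambda^2/\delta^3)$ rollouts per stage, as required.

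For the lower bound we may assume $\kappa<\infty$, since $\cW^\infty\supseteq\cW^{\sqrt X}$. We hide a bump at one state, as in lower bounds for continuum-armed bandits \citep{Kle04}. Let $M=\min\{X,\lfloor1/(8\ep)\rfloor\}$ and $r^0(y,a)=1/4+2\ep\min\{y-1,M\}$. For $x\leq M$ and $b\in\cA$, let $w$ equal $1$ at $x$ and $1/\kappa$ elsewhere, and put
$$d(y,a)=2\ep\,w(y)\,1\{a=b\}.$$
The only decrease of $d$ is from $x$ to $x+1$, where $r^0$ rises by $2\ep$. So $r^0+d$ lies in $[1/4,3/4]$ and satisfies \ref{a:rew}--\ref{a:id} with $w_a=w\in\cW^\kappa$. For each $x$, at least $A-1$ actions $b$ have $\prob_0(\mu_0(x)=b)\leq1/2$. For each such pair, Lemma~\ref{lem:kl} gives
$$4\ep^2\Big(\nu(x,b)+\kappa^{-2}\sum_y\nu(y,b)\Big)\geq\frac3{128}.$$
Summing over the pairs yields $4\ep^2n\,(1+M/\kappa^2)\geq3M(A-1)/128$. Hence $n\geq3(A-1)\min\{M,\kappa^2\}/(1024\,\ep^2)$.
\end{proof}

\noindent{\em Remarks}. (i) If one acts greedily on the tables of $Q_k$ instead of computing thresholds, tabulation needs only \ref{a:rew} and \ref{a:tp}. One stores the truncated maximum of the tables as $V_k$, with $S_k=\cX$, and estimates each state-action pair at most once per stage. This attains the rate $A\ep^{-2}\min\{X,1/\ep\}$. So adding $\ID$ with unrestricted multipliers leaves the minimax rate unchanged, whereas adding supermodularity removes the factor $\min\{X,1/\ep\}$.

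(ii) Every alternative in the lower bound has a \emph{constant} optimal policy. Having few switching points is therefore not, by itself, what makes a policy cheap to learn.

(iii) For finite horizon MDPs, all our lower bounds also hold with known rewards. Take zero running rewards and $\tau(x)=1\{x=X\}$. At stage $0$, replace a Bernoulli reward by a jump to state $X$ or state $1$ with the same probabilities, and keep the state fixed afterwards. This gives the same estimation problem and preserves \ref{a:rew}--\ref{a:id}.

\section{Example 3. MDPs where Monotone Policies are Harder to Learn}\label{sec:valley}

Once a monotone optimal policy is known to exist, it seems harmless to search only among monotone policies. Under supermodularity, and for every family in Corollary~\ref{cor:kappa}, this restriction does not change the rate. Under $\ID$ in general it can.

Let $z=\lfloor X/2\rfloor$, and let $\cW^\vee$ be the family of weights that are decreasing on $[1,z]$ and increasing on $[z+1,X]$. Thus the multipliers are at most $1$ within the lower half of the states and at least $1$ within the upper half.

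\begin{theorem}\label{thm:valley}
Let $\ep\leq1/32$ and $M=\min\{\lfloor X/2\rfloor,\lfloor1/(32\ep)\rfloor\}$. For finite horizon MDPs,
$$n(\cW^\vee,\ep)=O\Big(\frac{AN^6\log^9(XAN)}{\ep^2}\Big),\qquad\nup(\cW^\vee,\ep)\geq\frac{3M}{512\,\ep^2}.$$
For discounted MDPs, the first bound becomes $\tO(AH^8/\ep^2)$ and the second is unchanged.
\end{theorem}

With two actions, a fixed horizon and $X$ of order $1/\ep$, requiring a monotone policy thus raises the cost from $\tO(\ep^{-2})$ to $\Omega(\ep^{-3})$.

\medskip
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} with the $K=2$ parts $[1,z]$ and $[z+1,X]$, using the designs of mass $1$ from Corollary~\ref{cor:one}.

For the lower bound, let $r^0$ be independent of the action and equal to $3/8$ at state $1$. Let it rise by $2\ep$ from $y$ to $y+1$ when $y\leq M$ or $y\geq X-M$, and stay constant otherwise. Then $r^0\leq1/2$. Fix $\zeta\in(0,1)$. We use the alternatives $r^0+d^\pm_{x,w}\,1\{a\geq2\}$, where $d^\pm_{x,w}$ is given by \eqref{eq:alt} with $I=\cX$.

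Suppose first that $\prob_0(\mu_0(z)\geq2)\leq1/2$. As $\mu_0$ is increasing, the same holds at every $x\leq M$. For such $x$ use $d^+_{x,w}$, with $w=1$ on $[1,x]$ and $w=\zeta$ elsewhere. In the other case, $\prob_0(\mu_0(x)=1)<1/2$ for every $x>X-M$. For such $x$ use $d^-_{x,w}$, with $w=1$ on $[x,X]$ and $w=\zeta$ elsewhere.

In both cases $w\in\cW^\vee$, $|d^\pm_{x,w}|\leq2\ep$, and $d^\pm_{x,w}/w$ is increasing. The perturbation decreases only once, by less than $2\ep$, at a step where $r^0$ rises. So \ref{a:rew}--\ref{a:id} hold. Lemma~\ref{lem:kl} gives $4\ep^2(\nu(x)+\zeta^2n)\geq3/128$ for $M$ distinct states $x$. Since $\nu$ does not depend on $\zeta$, we may let $\zeta\to0$ and sum over $x$.
\end{proof}

\noindent{\em Remark.} The mechanism is visible with two actions and one stage. Suppose the actions are nearly tied at states $1$ and $X$. Then $\ID$ implies that action $2$ is nearly optimal on the lower half, and that action $1$ is nearly optimal on the upper half. So sampling two states certifies a \emph{decreasing} policy. Any increasing policy uses action $1$ on the entire lower half or action $2$ on the entire upper half. To certify that choice, the learner must inspect the states of that half individually.

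\section{Summary and Discussion}

{\em Summary.} The multipliers in $\ID$ do not affect the conclusion that a monotone optimal policy exists, but knowledge of them governs the cost of learning one from a simulator. For a fixed number of actions and small $\ep$, that cost is $D(\cW)/\ep^2$, up to logarithms and a polynomial in the horizon. Known multipliers, and multipliers on one side of $1$, are as good as supermodularity. Unrestricted multipliers give no improvement in the worst case. So when $\ID$ is verified for a model, it is worth recording bounds on the multipliers as well.

{\em Discussion 1. Remaining Gaps:} For a general family, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor $\min\{A,D\}$, besides logarithms and the horizon. Corollary~\ref{cor:kappa} removes this factor only for the families $\cW^\kappa$. We also have no characterization of $n(\cW,\ep)$ for every $\cW$. One could let each state choose either inequality in \eqref{eq:design}. The resulting policy may then switch at every state, and Lemma~\ref{lem:repair} becomes expensive.

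{\em Discussion 2. Other Settings:} Our lower bounds use the requirement of near optimality from every initial state. They do not settle the problem for a single initial distribution. \citet{Kri23} also proves monotonicity for TP3 transition matrices and concave value functions. Extending Theorem~\ref{thm:upper} to that class by the present method would need a version of Lemma~\ref{lem:repair} that restores concavity.

\end{document}
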